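\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Tight Inapproximability of Sensor Placement in Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flows in a network can be estimated from a few measured edges by least squares under flow conservation. Burudgunte and Silva introduced the problem of choosing the $k$ edges that minimize the error on a set of targets, and gave a reduction from subset sum for its NP-completeness. We show that the problem admits essentially no approximation. Suppose that $k$ sensors predict the targets exactly in a network with $m$ edges. It is NP-hard to beat the all-zero prediction by a factor $1-\epsilon$, even with $m^{1-\epsilon}k$ sensors. This holds for every fixed regularization parameter, with exactly conserved flows of polynomial size, and with every edge available for measurement. Under the Exponential Time Hypothesis, the task cannot be solved in time $m^{o(k)}$, which matches exhaustive search. As the regularization vanishes, NP-hardness persists on planar networks of bounded degree in which every flow equals one. When every edge is a target and the regularization is a positive constant, we show that the best achievable ratio for conserved flows on $n$ vertices is $n^{1-o(1)}$, and that measuring the $k$ largest flows achieves $O(n)$.
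\end{abstract}

\section{Introduction}

This paper studies how well sensors can be placed in a flow network in polynomial time. In a road, water, or power network, only a few edges are measured, and the other flows are inferred from the fact that what enters a vertex must leave it. The predictor of Jia et al.\ \cite{jia} does this by regularized least squares. Burudgunte and Silva \cite{bs} asked for the $k$ edges whose measurement minimizes the error of this predictor on a set of target edges, given the true flows or an estimate of them. Their main theorem states that the problem is NP-complete.

Their reduction is from subset sum. It uses exponentially large flows, which need not be conserved, and a restricted set of candidate edges. It therefore leaves room for a pseudo-polynomial algorithm, for a good additive approximation, and for an algorithm that matches the optimum using a few extra sensors.

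The question we consider is \emph{whether an efficient algorithm can guarantee a useful prediction when a perfect one exists, if it may exceed the budget}. The answer is negative. For a network with $n$ vertices and $m$ edges, a regularization parameter $\lambda$, and any constant $\epsilon>0$, our contributions are the following.
\begin{itemize}
\item For every fixed $\lambda\ge0$, it is NP-hard to distinguish instances where $k$ sensors give zero error from instances where $m^{1-\epsilon}k$ sensors leave a $1-o(1)$ fraction of the error of using no sensors (Theorem~\ref{thm:main} and Corollary~\ref{cor:approx}). Both bounds are essentially the largest possible, since one can measure no edge or all of them. The same task is W[1]-hard in $k$ and has no $m^{o(k)}$-time algorithm under the Exponential Time Hypothesis (ETH).
\item In the limit $\lambda=0$, the same gap is NP-hard on planar networks with in-degree and out-degree at most three and one unit of flow on every edge (Theorem~\ref{thm:planar}).
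\item If every edge is a target and the flow is conserved, the Max Flow baseline of \cite{bs} is an $O(n)$-approximation for fixed $\lambda>0$, and the ratio $n^{1-\epsilon}$ is NP-hard. For $\lambda=0$, every finite ratio is NP-hard (Theorems~\ref{thm:maxflow} and~\ref{thm:all}).
\end{itemize}

\section{Related Work}

\paragraph{Active Learning on Graphs}
Jia et al.\ \cite{jia} proposed two rules for selecting edges that use only the topology. The formulation of \cite{bs} also uses the flow values, and we know of no hardness result for it beyond the one given there. That reduction treats unmeasured edges into a vertex as carrying no predicted flow, which least squares does not guarantee; our proofs do not depend on it. For vertex labels, a cut-based selection objective has a polylogarithmic approximation \cite{john}.

\paragraph{Flow Monitoring}
Chin, Chrobak, and Yan \cite{chin} place $k$ monitors to maximize the number of flows that conservation determines uniquely. Their problem is NP-hard but has a $2$-approximation. In our setting a flow can be predicted correctly without being determined, and an extra sensor can increase the error \cite{bs}. Section~\ref{sec:hardness} exploits both effects.

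\paragraph{Switching in Electrical Networks}
Measuring an edge removes it from an electrical network that governs the error. Lehmann, Grastien, and Van Hentenryck \cite{lehmann} proved hardness results for line switching, including on planar graphs, by making the best switching leave a longest path. We borrow this idea in Section~\ref{sec:planar}. Choosing a spanning tree of minimum electrical loss is also hard to approximate on planar graphs \cite{wallisch}. These problems involve capacities, demands, or a tree constraint, none of which is available here.

\paragraph{Robust Regression}
When all edges are targets, the flow is conserved, and $\lambda=0$, our problem is least squares with $k$ discarded rows of a graph's edge-vertex incidence matrix. Price, Silwal, and Zhou \cite{price} obtain bicriteria hardness for general matrices from the three-variable equations of O'Donnell, Wu, and Zhou \cite{owz}. Section~\ref{sec:all} starts in the same way from two-variable equations, and then has to enforce conservation and handle $\lambda>0$.

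\section{Problem Definition}

\subsection{Preliminaries}

A network is a directed graph $G=(V,E)$ without loops or repeated edges, together with a flow $\f\in\mathbb{Q}^E$. Its incidence matrix $\B$ has entry $+1$ at the head and $-1$ at the tail of each edge. For $F\subseteq E$, we write $\B_F$ and $\f_F$ for the corresponding columns and entries. The flow is a \emph{circulation} if $\B\f=0$. All true flows in this paper are circulations. For a vector $\mathbf{x}$ on vertices, $\mathbf{x}(R)$ is the sum of its entries on $R$. Norms are Euclidean unless marked otherwise.

Paths and cycles are simple and may traverse edges in either direction, unless they are called directed. The \emph{signed sum} of an edge vector along a path counts backward edges with a minus sign. A vector has the form $\B_F^\top\p$ exactly when its signed sum around every cycle in $F$ is zero. We then call it a \emph{gradient} on $F$, with \emph{potential} $\p$.

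\subsection{Prediction}

Fix a constant $\lambda\ge0$ with $\lambda^2$ rational. Given sensors $S\subseteq E$, the prediction of \cite{jia,bs} is
\[
\fh=\operatorname*{arg\,min}_{\g\in\mathbb{R}^E,\ \g_S=\f_S}\ \|\B\g\|^2+\lambda^2\|\g\|^2 .
\]
For $\lambda=0$ we take the limit as $\lambda\to0$, which is the circulation of minimum norm that agrees with $\f$ on $S$. Throughout, $U=E\setminus S$ and $\bb=\B_S\f_S$.

\begin{lemma}\label{lem:pred}
The prediction has the following properties.
\begin{enumerate}
\item[(a)] It is the unique vector with $\fh_S=\f_S$ such that $\fh_U=\B_U^\top\p$ and $\B\fh=-\lambda^2\p$ for some $\p$. In terms of $\p$, the last condition reads
\begin{equation}\label{eq:vertex}
\sum_{vw\in U}(p_v-p_w)+\lambda^2p_v=-b_v\qquad(v\in V),
\end{equation}
where the sum is over the unmeasured edges at $v$, in either direction.
\item[(b)] If $\g$ is a circulation with $\g_S=\f_S$, then $\|\fh_U\|\le\|\g_U\|$ and $\|\lambda^2\p\|\le\lambda\|\g_U\|$.
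\item[(c)] The positive predictions on the unmeasured edges entering any one vertex sum to at most $\|\bb\|_1/2$.
\item[(d)] If $\lambda>0$, then $\f_U-\fh_U=\lambda^2(\B_U^\top\B_U+\lambda^2\mathbf{I})^{-1}\f_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda>0$, the optimality condition is $\B_U^\top\B\fh+\lambda^2\fh_U=0$. Setting $\p=-\B\fh/\lambda^2$ gives (a), and substituting $\B\fh=\B_U(\fh_U-\f_U)$ gives (d). For $\lambda=0$, part (a) says that the minimum-norm solution of $\B_U\g_U=-\bb$ is the unique solution in the row space of $\B_U$. Part (b) follows from $\|\B\fh\|^2+\lambda^2\|\fh_U\|^2\le\lambda^2\|\g_U\|^2$ if $\lambda>0$, and from the definition if $\lambda=0$.

For (c), fix $v$ and let $X=\{w:p_w\ge p_v\}$. The entries of $\lambda^2\p=-\B\fh$ sum to zero, so $\lambda^2\p(X)\ge0$. On every unmeasured edge between $X$ and its complement, the predicted flow runs into $X$. Summing \eqref{eq:vertex} over $X$ shows that the total of these flows is $-\bb(X)-\lambda^2\p(X)$. This is at most $\|\bb\|_1/2$ because $\bb(V)=0$. Every unmeasured edge entering $v$ with a positive prediction is included in the total.
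\end{proof}

\subsection{Sensor Placement}

Given targets $T\subseteq E$, let $\err(S)=\|\fh_T-\f_T\|$. The sensor placement problem \cite{bs} is to minimize $\err(S)$ over the $k$-element subsets of a candidate set $C\subseteq E$. We always take $C=E$. Note that $\err(\emptyset)=\|\f_T\|$ and $\err(E)=0$, and that $\err(S)^2$ can be computed in polynomial time.

\begin{definition}[The Gap Sensor Placement Problem]
Let $0<\epsilon<1/2$. An instance of \emph{GAP-SENSOR}$_\epsilon$ consists of a network with a nonnegative circulation $\f$, a budget $1\le k\le m^\epsilon$, and targets $T$ such that $\f_T$ is a $0/1$ vector with $\|\f_T\|^2\ge m^{1-\epsilon}$. The task is to distinguish two cases.
\begin{description}
\item[Yes:] $\err(S)=0$ for some $S\subseteq E$ with $|S|=k$.
\item[No:] $\err(S)^2\ge\|\f_T\|^2-6(|S|+k)$ for every $S\subseteq E$.
\end{description}
\end{definition}

The cases are disjoint for large $m$. In a No instance, each sensor removes only a constant amount of squared error on average, however many are used.

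\section{Hardness}\label{sec:hardness}

\subsection{General Networks}

We reduce from a version of exact cover. An instance of \emph{COVER} consists of $\kappa$ lists, where list $c$ contains sets $X_{c,1},\dots,X_{c,N}\subseteq\{1,\dots,d\}$. It is solvable if one can choose a set from each list so that every element is covered exactly once. Entries may be repeated, so we may assume that the lists have a common length $N$ larger than any given constant. The next lemma is standard; the splitting into blocks follows \cite{pw}.

\begin{lemma}\label{lem:cover}
COVER is NP-hard, and W[1]-hard with parameter $\kappa$. Under ETH, it cannot be solved in time $\varphi(\kappa)(\kappa Nd)^{o(\kappa)}$ for any function $\varphi$.
\end{lemma}

\begin{proof}
It is W[1]-hard to decide whether the closed neighborhoods of some $\kappa$ vertices partition a graph \cite{df}. This is the case in which every list consists of all closed neighborhoods.

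For the other claims, split a 3-CNF formula with $\nu$ clauses into $\kappa$ blocks of at most $\lceil\nu/\kappa\rceil$ clauses. List $c$ has one set for each satisfying assignment to the variables of block $c$, of which there are at most $8^{\lceil\nu/\kappa\rceil}$. If there are none, the formula is unsatisfiable. For each variable $x$ and each pair of blocks $c<c'$ containing it, create an element. Put it in the sets of list $c$ that make $x$ true and the sets of list $c'$ that make $x$ false. It is covered exactly once if and only if the two chosen assignments agree on $x$. Taking $\kappa=\nu$ proves NP-hardness. Taking $\kappa$ to be a large constant, the stated running time would solve 3-SAT in time $O(2^{\delta\nu})$ for any $\delta>0$. This contradicts ETH by the sparsification lemma \cite{ipz}.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\lambda\ge0$ and $\epsilon$, GAP-SENSOR$_\epsilon$ is NP-hard, and W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $\varphi(k)m^{o(k)}$ for any function $\varphi$. This holds even if all flows are polynomially bounded and have a common denominator depending only on $\lambda$.
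\end{theorem}

The network has a few edges with very large flow, attached to a much larger graph. A sensor on such an edge acts as a source and a sink for the prediction. If these sources encode an exact cover, the prediction is correct on all targets. Any other nonzero pattern of sources sends a large error onto targets whose true flow is zero.

\begin{proof}
Take an instance of COVER and set $k=2\kappa$. The numbers $D$, $L$, and $M$ are fixed below.

\paragraph{Construction.}
For each list $c$, create vertices $z_c,a_c,h_c,h'_c,u_{c,1},\dots,u_{c,N}$, which we call \emph{hubs}. Join them by the following \emph{heavy} edges, for $j=1,\dots,N$:
\[
\begin{array}{c|cccccc}
\text{edge}&(z_c,a_c)&(a_c,u_{c,j})&(u_{c,j},h_c)&(h_c,h'_c)&(h'_c,z_c)&(h'_c,a_c)\\\hline
\text{flow}&D&D&D&ND&D&(N-1)D
\end{array}
\]
These flows form a circulation. Also add the edges $(z_c,h_c)$ and $(u_{c,j},h'_c)$, with flow zero.

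Next define a list of sets of hubs, called \emph{checks}. It contains
\begin{enumerate}
\item[(i)] the singletons $\{a_c\}$, $\{h_c\}$, and $\{h'_c\}$, for each $c$;
\item[(ii)] the set $\{z_c,u_{c+1,1},\dots,u_{c+1,N}\}$, for each $c<\kappa$;
\item[(iii)] the set $\{z_1\}\cup\{u_{c,j}:i\in X_{c,j}\}$, for each element $i$.
\end{enumerate}
It also contains the complement of each of these among the hubs, and the set $R_0$ of all hubs. Thus every hub lies in the same number $\rho$ of checks. Let $P$ be the number of hubs plus the number of checks, and put
\[
L=P^{\lceil13/\epsilon\rceil},\qquad M=P^{10}L,\qquad D=\rho M+2+\lambda^2 .
\]

Add a vertex $o$. For each check $R$, add a set $Y_R$ of $M$ new \emph{bulk} vertices, and join each of them to every vertex of $R\cup\{o\}$. Choose distinct vertices $y_1,y'_1,\dots,y_L,y'_L$ in $Y_{R_0}$. For each $i$, orient the edges of the cycle $y_i\to z_1\to y'_i\to a_1\to y_i$ as shown and give them flow one. All other edges at bulk vertices have flow zero and arbitrary orientation. The targets are the $L$ edges $(y_i,z_1)$ and all edges at $o$.

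We have $\|\f_T\|^2=L$ and $L\le m=O(P^{12}L)$. For large $P$, it follows that $L\ge m^{1-\epsilon}$ and $k\le P\le m^\epsilon$. The construction takes polynomial time and the flows have the stated form.

\paragraph{Encoding.}
For a set $F$ of heavy edges, let $\s=\B_F\f_F/D$. This is an integer vector supported on the hubs, with $|s_v|\le N$ and $\s(R_0)=0$. We claim that
\begin{equation}\label{eq:encode}
\text{if $\s\ne0$ and $\s(R)=0$ for every check $R$, then the COVER instance is solvable.}
\end{equation}
Fix $c$. Since $s_{h_c}=s_{h'_c}=0$, the set $F$ contains all or none of the heavy edges that meet $h_c$ or $h'_c$. If it contains none, then $s_{a_c}=0$ forces its part in gadget $c$ to be empty or a path $z_c\to a_c\to u_{c,j}$. If it contains all, the same applies to its complement among the heavy edges of the gadget, and complementing negates $\s$ there. Hence
\[
\s=\sum_c\theta_c\,(\mathbf{e}_{u_{c,j_c}}-\mathbf{e}_{z_c})
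\]
for some indices $j_c$ and some $\theta_c\in\{-1,0,1\}$, where $\mathbf{e}_v$ is the unit vector at $v$. The checks (ii) force all $\theta_c$ to be equal, and so they are nonzero. The checks (iii) then say that each element lies in exactly one set $X_{c,j_c}$. This proves \eqref{eq:encode}.

\paragraph{Solvable instances.}
Given a solution $(j_c)$, measure the edges $(z_c,a_c)$ and $(a_c,u_{c,j_c})$ for every $c$. Then $\bb=D\s$ with $\s=\sum_c(\mathbf{e}_{u_{c,j_c}}-\mathbf{e}_{z_c})$, and $\s(R)=0$ for every check. We verify \eqref{eq:vertex} for $\p=-\s$.

The unmeasured edges at $z_c$ lead to $h_c$, $h'_c$, and $\rho M$ bulk vertices, all of potential zero. The same holds at $u_{c,j_c}$. At these two vertices the left side of \eqref{eq:vertex} is therefore $Dp_v=-b_v$. At any other vertex $p_v=b_v=0$, so we need the potentials of its neighbors in $(V,U)$ to sum to zero. For $h_c$ and $h'_c$, the contributions of $z_c$ and $u_{c,j_c}$ cancel. For a vertex of $Y_R$, the sum is $-\s(R)=0$. The remaining vertices have only neighbors of potential zero.

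By Lemma~\ref{lem:pred}(a), the prediction is one on each edge $(y_i,z_1)$ and zero on each edge at $o$. The error is zero.

\paragraph{Unsolvable instances.}
We show that $\err(S)^2\ge L-4|S|$ for every $S$. We may assume that $|S|\le L$ and $\err(S)^2<L$. Let $\s$ be the vector associated with the heavy edges of $S$, and let $\p$ be as in Lemma~\ref{lem:pred}(a). The main step is to prove that $\s=0$. Put $\eta=\sqrt{L/M}=P^{-5}$, so that $\sqrt{LM}=\eta M$. All implied constants depend only on $\lambda$. Call a bulk vertex \emph{clean} if none of its edges is measured. All but at most $L\le M/2$ bulk vertices are clean.

First we bound the size of the prediction. Start with the vector that is zero on the unmeasured heavy edges and equals $\f$ elsewhere. It has excess $Ds_v$ at each hub $v$. Send this excess in equal parts to the clean vertices of $Y_{R_0}$. Since $\s(R_0)=0$, the result is a circulation $\g$ with $\g_S=\f_S$. Moreover,
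\[
\|\g_U\|\le2\sqrt L+D\|\s\|\sqrt{2/M}=O(P^3\sqrt M),
\]
because $D=O(PM)$ and $\|\s\|\le P^2$. Lemma~\ref{lem:pred}(b) gives
\begin{equation}\label{eq:energy}
\|\fh_U\|+\|\lambda^2\p\|=O(P^3\sqrt M).
\end{equation}

Next we estimate the potentials. By \eqref{eq:vertex}, all clean vertices of a given $Y_R$ have the same potential. Their edges to $o$ are unmeasured targets with true flow zero. Hence $(M/2)(p_y-p_o)^2\le\err(S)^2<L$, that is,
\begin{equation}\label{eq:bulk}
p_y=p_o+O(\eta)\qquad\text{for every clean }y.
\end{equation}
Now consider \eqref{eq:vertex} at a hub $v$. We have $b_v=Ds_v+O(L)$. At most $P+L\le2L$ neighbors of $v$ are not clean bulk vertices. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, their terms and the term $\lambda^2p_v$ contribute $O(P^3\eta M)$ in total. The number $n_v$ of clean neighbors lies between $\rho M-L$ and $\rho M$. Using \eqref{eq:bulk} for these neighbors, we obtain
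\[
n_v(p_v-p_o)=-Ds_v+O(P^3\eta M).
\]
Since $n_v\ge M/2$, $D/n_v=1+O(\eta^2)$, and $|s_v|\le P$, this yields
\begin{equation}\label{eq:hub}
p_v=p_o-s_v+O(P^3\eta)\qquad\text{for every hub }v.
\end{equation}
Substituting \eqref{eq:bulk} and \eqref{eq:hub} into \eqref{eq:vertex} at a clean vertex of $Y_R$ gives
\[
\s(R)+\lambda^2p_o=O(P^4\eta)=O(1/P).
\]
Subtracting the same equation for $R_0$ gives $\s(R)=O(1/P)$. As $\s(R)$ is an integer and $P$ is large, $\s(R)=0$ for every check. By \eqref{eq:encode}, $\s=0$.

Only the measured edges of flow one now contribute to $\bb$, so $\|\bb\|_1\le2|S|$. By Lemma~\ref{lem:pred}(c), the predictions on the unmeasured targets $(y_i,z_1)$ sum to at most $|S|$. The measured ones also sum to at most $|S|$. Therefore
\[
\err(S)^2\ge\sum_{i=1}^L\bigl(1-2\hat f_{(y_i,z_1)}\bigr)\ge L-4|S|.
\]
The reduction is polynomial and $k=2\kappa$, so all three claims follow from Lemma~\ref{lem:cover}.
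\end{proof}

\subsection{Planar Networks with Unit Flows}\label{sec:planar}

The preceding network has large degrees and very uneven flows. The experiments of \cite{bs} instead use road networks, with a tiny value of $\lambda$ whose role is to make the prediction unique. In the limit $\lambda=0$, the gap needs neither large degrees nor uneven flows.

\begin{theorem}\label{thm:planar}
For $\lambda=0$ and every $\epsilon$, GAP-SENSOR$_\epsilon$ is NP-hard on planar networks with in-degree and out-degree at most three in which every edge has flow one.
\end{theorem}

\begin{proof}
Deciding whether a planar cubic graph $H_0$ has a Hamiltonian cycle is NP-hard \cite{gjt}. Choose two edges $e_1,e_2$ of $H_0$ with a common endpoint. Every Hamiltonian cycle uses at least one of them. Form a graph $H$ from disjoint copies of $H_0-e_1$ and $H_0-e_2$ and new vertices $s,s',t$. Join $s$ to $s'$. In each copy, join one end of the deleted edge to $s'$ and the other end to $t$. Then $H$ has maximum degree three, $s$ and $t$ have degrees one and two, and $H+st$ is planar. Every $s$--$t$ path has at most $\ell=|V(H_0)|+2$ edges, and one with exactly $\ell$ edges exists if and only if $H_0$ is Hamiltonian. We may assume that $\ell$ is large.

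\paragraph{Construction.}
Choose $q=2^d$ with $16\ell\le q<32\ell$. The integer $q/2-4\ell+1$ is odd and exceeds $q/4$. Hence, among the $q$ consecutive integers starting at $\ell^{\lceil3/\epsilon\rceil}$, there is a $\sigma$ for which
\begin{equation}\label{eq:M}
M=\frac{(q/2-4\ell+1)\sigma+2}{q}-2
\end{equation}
is an integer. Note that $M=\Theta(\sigma)$.

A \emph{$j$-link} between two vertices consists of two directed paths of length $j$, one in each direction, with new interior vertices. We call these paths its \emph{sides}. To build the network $G_0$, replace every edge of $H$ by a $2\sigma$-link. Add a vertex $w$, the edges $(t,s)$ and $(s,w)$, and a directed path $\Pi$ of length $(2\ell-1)\sigma$ from $w$ to $t$. The first and second \emph{terminals} of $G_0$ are $s$ and $w$.

To build $G_{i+1}$, take two copies of $G_i$ and two new terminals. Join the new first terminal to the first terminal of each copy by a $2$-link, and do the same for the second terminals. Let $A$ and $Z$ be the terminals of $G_d$. The network $G$ is $G_d$ together with a \emph{chain} of $M$ consecutive $2$-links from $A$ to $Z$. The targets are the $2M$ edges of the chain that point from $A$ toward $Z$. The budget is $k=q(2|E(H)|-\ell+2)$.

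Each $G_i$ has a planar embedding with both terminals on the outer face, so $G$ is planar. Every vertex has total degree at most six. The edges split into directed cycles, so the all-ones vector $\f$ is a circulation. Finally, $\sigma\le m=O(\ell^2\sigma)$ and $k=O(\ell^2)$, which gives $2M\ge m^{1-\epsilon}$ and $k\le m^\epsilon$.

\paragraph{Hamiltonian instances.}
Fix an $s$--$t$ path of length $\ell$ in $H$. In each of the $q$ copies of $G_0$, let $\Gamma$ be the $s$--$w$ path that follows the forward sides of the corresponding links and then traverses $\Pi$ backward. It has $(4\ell-1)\sigma$ edges, and the signed sum of $\f$ along it is $\sigma$. Measure $(t,s)$, $(s,w)$, and one edge on every side of a $2\sigma$-link that is not used by $\Gamma$. This takes $k$ sensors in total. Every cycle of unmeasured edges lies in the union $G'$ of the $2$-links and the $q$ paths $\Gamma$.

Let $\f^\circ$ be the circulation that is zero on the $2$-links and one elsewhere. Let $\rr$ be the circulation in $G'$ that sends two units from $A$ to $Z$ through $G_d$ and back along the chain, splitting equally at every branching. Then $\g=\f^\circ-\rr$ is a circulation that equals one on $S$ and on $T$.

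The signed sum of $\g$ along an $A$--$Z$ path in the chain is $2M$. Any other $A$--$Z$ path in $G'$ uses one path $\Gamma$, on which $\rr$ carries $2/q$. For each $i=1,\dots,d$, it also crosses two $2$-links on which $\rr$ has net flow $2/2^i$. Its signed sum is therefore
\[
\sigma-\frac2q(4\ell-1)\sigma-2\sum_{i=1}^d\frac{2}{2^i}=2M,
\]
by \eqref{eq:M}. Since $G'$ is series-parallel between $A$ and $Z$, each of its cycles is the difference of two $A$--$Z$ paths. Thus $\g_U$ is a gradient. Lemma~\ref{lem:pred}(a) gives $\fh=\g$, and the error is zero.

\paragraph{Non-Hamiltonian instances.}
Consider an $s$--$w$ path in $G_0$ other than the edge $(s,w)$. The signed sum of $\f$ along it is at most $2\sigma(\ell-1)-(2\ell-1)\sigma<0$. A path between the terminals of $G_{i+1}$ consists of a path between the terminals of one copy of $G_i$ and four more edges. By induction, the signed sum of $\f$ along every $A$--$Z$ path in $G_d$ is at most $4d+1$.

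Let $S$ be arbitrary, and let $j\le|S|$ be the number of links of the chain that contain a sensor. The error $\rr=\f-\fh$ is a circulation that vanishes on $S$. Let $I$ be its net flow along the chain from $Z$ to $A$. Since $\f$ has net flow zero through a link, $\fh$ has net flow $I$ from $A$ toward $Z$. In a link without sensors, $\fh$ is conserved and is a gradient, so each side carries $I/2$. We claim that
\begin{equation}\label{eq:current}
(M-j)I\le2j+4d+1 .
\end{equation}

This is clear if $I\le0$. Otherwise, decompose $\rr$ into cycles, each of which traverses its edges in the direction in which $\rr$ is positive. One of them follows the chain from $Z$ to $A$ and returns along a path in $G_d$. It avoids $S$, so the signed sum of $\fh$ around it is zero. Each link of the chain without a sensor contributes $-I$. On every other edge of the cycle, the signed value of $\fh=\f-\rr$ is at most that of $\f$. These edges contribute at most $2j+4d+1$ in total, which proves \eqref{eq:current}.

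The targets in the links without sensors now give
\[
\err(S)^2\ge2(M-j)(1-I/2)^2\ge2(M-j)(1-I)\ge2M-6j-8d-2 .
\]
Since $k\ge2^{d+1}$, this is at least $\|\f_T\|^2-6(|S|+k)$.
\end{proof}

Theorem~\ref{thm:planar} cannot be extended to a fixed $\lambda>0$. Comparing $\fh$ with the vector that is zero on $U$ gives $\|\fh_U\|\le\|\bb\|/\lambda$. With unit flows and bounded degree, this implies $\|\fh\|^2=O(|S|)$, so there are no large Yes instances.

\subsection{Approximation}

\begin{corollary}\label{cor:approx}
Fix $\lambda\ge0$ and $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be done in polynomial time:
\begin{enumerate}
\item[(a)] given an instance in which some $k$ sensors have zero error, find $S$ with $|S|\le m^{1-\epsilon}k$ and $\err(S)\le(1-\epsilon)\err(\emptyset)$;
\item[(b)] find $k$ sensors whose benefit $\err(\emptyset)^2-\err(S)^2$ is within a factor $m^{1-\epsilon}$ of the maximum.
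\end{enumerate}
Neither can be done in time $\varphi(k)m^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, or in time $\varphi(k)m^{o(k)}$ unless ETH fails, for any computable $\varphi$. For $\lambda=0$, the polynomial-time statement also holds on the planar networks of Theorem~\ref{thm:planar}.
\end{corollary}

\begin{proof}
Consider GAP-SENSOR$_{\epsilon/3}$. In a No instance, every $S$ with $|S|\le m^{1-\epsilon}k\le m^{1-2\epsilon/3}$ satisfies $\err(S)^2\ge(1-12m^{-\epsilon/3})\err(\emptyset)^2$. So an algorithm for (a) separates the two cases for large $m$. The maximum benefit of $k$ sensors is at least $m^{1-\epsilon/3}$ in a Yes instance and at most $12m^{\epsilon/3}$ in a No instance, so an algorithm for (b) does too.
\end{proof}

In particular, the decision problem of \cite{bs} is strongly NP-complete, and the error has no finite approximation ratio even when the budget is multiplied by $m^{1-\epsilon}$.

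\section{Predicting Every Edge}\label{sec:all}

The reductions above choose the targets carefully. We now take $T=E$. Positive regularization then gives a guarantee for the Max Flow baseline of \cite{bs}, which measures the $k$ edges with the largest $|f_e|$.

\begin{theorem}\label{thm:maxflow}
Let $T=E$ and $\lambda>0$, and let $\f$ be a circulation on a network of maximum total degree $\Delta$. The error of Max Flow is at most $1+2\Delta/\lambda^2$ times the optimum. For fixed $\lambda$, this ratio is $O(n)$.
\end{theorem}

\begin{proof}
The eigenvalues of $\B_U^\top\B_U$ lie in $[0,2\Delta]$. By Lemma~\ref{lem:pred}(d), every $S$ satisfies
\[
\frac{\|\f_U\|}{1+2\Delta/\lambda^2}\le\err(S)\le\|\f_U\|.
\]
Max Flow minimizes $\|\f_U\|$.
\end{proof}

The exponent of $n$ cannot be improved, even with extra sensors.

\begin{theorem}\label{thm:all}
There is a constant $\alpha>1$ for which the following tasks are NP-hard, even when $T=E$ and $\f$ is a nonnegative integer circulation with polynomially bounded entries:
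\begin{enumerate}
\item[(a)] for any fixed $\lambda>0$ and $\epsilon>0$, finding at most $\alpha k$ sensors whose error is within a factor $n^{1-\epsilon}$ of the optimum for $k$ sensors;
\item[(b)] for $\lambda=0$, the same task with any finite factor.
\end{enumerate}
If the Unique Games Conjecture holds, then $\alpha$ can be any constant.
\end{theorem}

A proof of the conjecture is given in the recent preprint \cite{ugc}. Only the last sentence of the theorem uses it.

\begin{proof}
Consider systems of equations $x_v-x_u=c$ with integer constants $c$ and positive rational weights. Let $N$ be the number of variables plus the number of equations. We require the constants and the total weight to be polynomially bounded in $N$. Let $\tau$ be the least total weight violated by a real assignment. Rounding down shows that integer assignments give the same $\tau$. We use two known results.
\begin{itemize}
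\item For some $\beta>1$, it is NP-hard to distinguish $\tau\le1$ from $\tau\ge\beta$. Indeed, by \cite{dahlhaus} and the PCP theorem \cite{almss}, it is NP-hard to tell whether the minimum cut separating three terminals $t_0,t_1,t_2$ has size at most a given $K$ or at least $\beta K$. Take the equation $x_v-x_u=0$ with weight $1/K$ for each edge $uv$, and the equations $x_{t_1}-x_{t_0}=1$ and $x_{t_2}-x_{t_1}=1$ with weight $\beta$.
\item Under the Unique Games Conjecture, the same holds for every constant $\beta$. Indeed, for every $\delta>0$ and systems with bounded constants, it is then NP-hard to tell whether an integer assignment can satisfy a $1-\delta$ fraction of the weight or none satisfies more than a $\delta$ fraction \cite{owz}. Scale the total weight to $1/\delta$.
\end{itemize}
We prove the theorem for any $\alpha$ with $1<\alpha<\beta$. We may assume that the total weight is at least one. Fix $\alpha'\in(\alpha,\beta)$, and choose an integer $Q=O(N)$ such that $k_0=Q+N$ satisfies $\alpha'k_0\le\beta Q$.

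\paragraph{Construction.}
Build a network $G_0$ with one vertex for each variable. For an equation $x_v-x_u=c$ of weight $\omega$, add $\lceil Q\omega\rceil$ directed paths of length three from $u$ to $v$, with new interior vertices and flow $c$ on each edge. Add one more vertex, joined to each variable by an edge that cancels the excess there. Reverse the edges with negative flow. The result is a nonnegative integer circulation $\f^0$ on $n_0=N^{O(1)}$ vertices and at least $k_0$ edges.

If $\tau\le1$, we can delete exactly $k_0$ edges so that $\f^0$ is a gradient on the remaining set $U_0$. Delete the edges at the extra vertex and one edge from each path of a violated equation, and pad the set arbitrarily. Three times the assignment extends to a potential. If $\tau\ge\beta$, then deleting fewer than $\alpha'k_0$ edges never leaves a gradient. Otherwise, one third of the potential would satisfy every equation that keeps an intact path, and the other equations have total weight less than $\beta$.

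Form $G$ by replacing each vertex of $G_0$ with $W$ copies, and each edge $e$ with all $W^2$ edges between the copies of its ends. These edges inherit the direction and flow of $e$, so the resulting flow $\f$ is a circulation. We have $n=n_0W$, and we set $k=k_0W^2$.

\paragraph{The case $\tau\le1$.}
Measure all copies of the $k_0$ deleted edges. Shift the potential on each component of $(V(G_0),U_0)$ so that it sums to zero there. It then equals $\B^0_{U_0}\y$, where $\B^0$ is the incidence matrix of $G_0$ and $\y$ is supported on a spanning forest. The potential has polynomially bounded entries, and hence $\|\y\|=N^{O(1)}$. Define $\tilde\y$ by giving each copy of $e$ the value $y_e/W$. Each copy of an end of $e$ meets $W$ copies of $e$. Therefore $\f_U=\B_U^\top\B_U\tilde\y$, and also $\|\tilde\y\|=\|\y\|$. Lemma~\ref{lem:pred}(d), or Lemma~\ref{lem:pred}(a) when $\lambda=0$, gives
\begin{equation}\label{eq:allyes}
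\err(S)\le\lambda^2\|\tilde\y\|\le\lambda^2N^{O(1)},
\end{equation}
independently of $W$.

\paragraph{The case $\tau\ge\beta$.}
Let $|S|\le\alpha k$. Choose one copy of each vertex uniformly and independently. This selects a copy of $G_0$ that contains each edge of $G$ with probability $W^{-2}$. By Markov's inequality, with probability at least $1-\alpha/\alpha'$ it contains fewer than $\alpha'k_0$ sensors. It then contains an unmeasured cycle around which the signed sum of $\f$ is a nonzero integer. The signed sum of $\fh$ around this cycle is zero, so the squared error on the cycle is at least $1/n_0$. Taking expectations,
\begin{equation}\label{eq:allno}
\err(S)^2\ge(1-\alpha/\alpha')\,W^2/n_0 .
\end{equation}

For $\lambda=0$, the bounds \eqref{eq:allyes} and \eqref{eq:allno} separate zero error from positive error. For $\lambda>0$, the ratio between the two errors is at least $W/N^{O(1)}$. This exceeds $(n_0W)^{1-\epsilon}$ when $W$ is a sufficiently large fixed power of $N$.
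\end{proof}

\section{Conclusion and Open Problems}

We have shown that, in the worst case, an efficient algorithm for sensor placement can do essentially no better than placing no sensors, even when a perfect placement exists and the budget is multiplied by $m^{1-\epsilon}$. Any guarantee that explains the good empirical performance of the greedy heuristic in \cite{bs} must therefore use further properties of the instances. When the regularization vanishes, conservation, planarity, bounded degree, and uniform flows are not enough.

One natural case remains. For $T=E$ and $\lambda=0$, Theorem~\ref{thm:all} concerns only constant factors in the budget. We leave open whether a polylogarithmic factor suffices to come within a constant of the optimal error.

\begin{thebibliography}{99}\small

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

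\bibitem{bs} A.~Burudgunte and A.~Silva. Sensor placement for learning in flow networks. arXiv:2401.02438, 2024.

\bibitem{chin} F.~Chin, M.~Chrobak, and L.~Yan. Algorithms for placing monitors in a flow network. arXiv:0908.4309, 2009.

\bibitem{dahlhaus} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J. Comput.}, 23(4):864--894, 1994.

\bibitem{df} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoret. Comput. Sci.}, 141, 1995.

\bibitem{gjt} M.~R. Garey, D.~S. Johnson, and R.~E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM J. Comput.}, 5(4):704--714, 1976.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63(4), 2001.

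\bibitem{jia} J.~Jia, M.~T. Schaub, S.~Segarra, and A.~R. Benson. Graph-based semi-supervised \& active learning for edge flows. In \emph{KDD}, 2019.

\bibitem{john} J.~John, S.~Meierhans, and M.~Probst Gutenberg. An approximation algorithm for graph label selection. In \emph{ICML}, 2026. arXiv:2605.18623.

\bibitem{lehmann} K.~Lehmann, A.~Grastien, and P.~Van Hentenryck. The complexity of DC-switching problems. arXiv:1411.4369, 2014.

\bibitem{owz} R.~O'Donnell, Y.~Wu, and Y.~Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. In \emph{CCC}, 2011.

\bibitem{ugc} OpenAI. The Unique Games Theorem. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{price} E.~Price, S.~Silwal, and S.~Zhou. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354, 2022.

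\bibitem{wallisch} C.~Wallisch, A.~Benigni, C.~Hartmann, and L.~Kellerhals. Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600, 2026.

\end{thebibliography}
\end{document}
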